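# Limit distributions in semiparametric additive isotonic regression under concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator of the regression coefficient in the semiparametric additive isotonic model when the linear covariates are exactly or nearly additive functions of the isotonic ones. We assume smooth components, a regular design, and an error law from a class containing the log-concave laws. The estimator follows the minimizer of an explicit deterministic criterion. When the derivatives of the components are positive at this minimizer, we prove a central limit theorem that covers all strengths of identification. Its rate ranges from $n^{1/2}$ down to $n^{1/6}$, the latter for an unidentified coefficient. For a scalar coefficient under exact concurvity, we also treat minimizers on the boundary of the identified set, under a nondegeneracy condition. The estimator then lies outside that set with probability tending to one. It overshoots by a deterministic amount of order $n^{-1/6}$ or $n^{-4/15}$, with normal fluctuations of order $n^{-1/4}$ or $n^{-3/10}$, respectively.

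*Keywords:* Isotonic regression; Semiparametric model; Concurvity; Partial identification; Asymptotic normality

## 1. Introduction

The semiparametric additive isotonic regression model is

$$Y=X'\beta_0+\sum_{j=1}^J h_j(W_j)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$, each $h_j$ is nondecreasing, and $\varepsilon$ is independent of the covariates with mean zero and variance $\sigma^2>0$. Given $n$ i.i.d. observations, let $\hat\beta_n$ be any minimizer over $\mathbb R^d$ of

$$\mathrm{RSS}(\beta)=\min_{f_1,\dots,f_J\text{ nondecreasing}}\ \sum_{i=1}^n\Big(Y_i-X_i'\beta-\sum_j f_j(W_{ij})\Big)^2 .$$

Root-$n$ asymptotic normality of $\hat\beta_n$ was obtained by Huang (2002) for $J=1$, by Cheng (2009) for pairwise independent $W_j$, and by Yu (2014) for dependent $W_j$. The oracle property of the components goes back to Mammen and Yu (2007), and Ren (2026) treats lattice designs.

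The results for $\hat\beta_n$ require that no linear combination of $X$ be an additive function of $W$. In Cheng (2009) this is Condition S4. That paper observes that S4 still allows $X$ to be a function of $W$, and its Remark 2.2 suggests that monotonicity itself carries information about $\beta_0$. This raises the question that we study: *what is the distribution of $\hat\beta_n$ when S4 fails, or nearly fails?*

The failure of S4 is a form of concurvity (Buja et al., 1989). Monotonicity then confines $\beta$ to a convex identified set, on which the population criterion is constant. The sample criterion is not constant there, because steeper functions allow isotonic regression to fit more noise. This effect pulls $\hat\beta_n$ towards a point $\beta_*$, and the limit law depends on where that point lies. For a scalar coefficient under exact concurvity, the following quantities have nondegenerate centered normal limits under the conditions of Section 2. The constants $\tau>0$ are explicit, and the boundary cases are stated for the upper end of the identified set.

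| Derivatives of the components at $\beta_*$ | Asymptotically normal quantity |
|---|---|
| positive | $n^{1/6}(\hat\beta_n-\beta_*)$ |
| simple zeros at the ends of the design interval | $n^{1/4}(\hat\beta_n-\beta_*-\tau n^{-1/6})$ |
| double zeros inside the design interval | $n^{3/10}(\hat\beta_n-\beta_*-\tau n^{-4/15})$ |

The last two lines include models in which monotonicity alone identifies $\beta_0$. The first line is a special case of a theorem for vector coefficients and arbitrary near concurvity. We know of no earlier limit distribution for $\hat\beta_n$ without a condition like S4.

Several ingredients come from earlier work. The score for $\beta$ reduces to integrals of the gap between a cumulative sum diagram and its greatest convex minorant. Central limit theorems for one such integral, with a fixed strictly monotone signal, are due to Durot and Tocquet (2003), Kulikov and Lopuhaä (2008) and Lopuhaä and Musta (2018). We follow their localization method. We must also separate the $J$ integrals from one another to within $o_P(n^{1/6})$, find their joint law, and handle signals that have just ceased to be monotone. The Gaussian term in the boundary cases resembles the one for the misspecified Grenander estimator (Jankowski, 2014). Rice (1986) found a related bias in partial splines. Drifting sequences of designs are standard in weak identification (Andrews and Cheng, 2012; Han, 2020).

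Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. Proofs are in Appendix A.

## 2. Main results

### 2.1. Preliminary analysis

The estimator depends on each $W_j$ only through ranks, so we put continuous covariates on the uniform scale. Separating $X$ into its additive projection and a remainder, write

$$X=\sum_{j=1}^J G_j(W_j)+A_n\xi,\qquad E(\xi\mid W_j)=0,\qquad E\xi\xi'=I. \tag{2.1}$$

Here $\xi$ is a bounded random vector and $A_n$ is a bounded sequence of matrices. Only $A_n$ may depend on $n$. For centered $X$ and pairwise independent $W_j$, the matrix in S4 is $A_nA_n'$. Dots denote derivatives. We assume the following.

**C1.** Each $W_j$ is uniform on $[0,1]$. For $j\ne k$, the pair $(W_j,W_k)$ has a Lipschitz density $c_{jk}$ on $[0,1]^2$. If $f_j\in L_2$ and $\sum_jf_j(W_j)=0$ a.s., then every $f_j$ is constant.

**C2.** The derivatives $\dot h_j$ and $\dot G_j$ are Lipschitz.

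**C3.** The error is independent of $(\xi,W)$. Its density and distribution function satisfy $f_\varepsilon\ge c\min(F_\varepsilon,1-F_\varepsilon)$ for some $c>0$.

The last part of C1 holds if $W$ has a positive density. Condition C3 holds for log-concave laws and finite normal mixtures, and it implies an exponential moment.

Define

$$h_{j,\beta}=h_j-(\beta-\beta_0)'G_j,\qquad a_{j,\beta}=\dot h_{j,\beta},\qquad T=\{\beta: a_{j,\beta}\ge0\text{ for all }j\}.$$

If $A_n=0$, then $T$ is the identified set. On $T$ consider the concave function

$$\Psi(\beta)=\sum_j\int_0^1a_{j,\beta}^{2/3}.$$

Integrals of this form govern the degrees of freedom of univariate isotonic regression (Meyer and Woodroofe, 2000). Whenever the integrals converge, put

$$\psi(\beta)=-\sum_j\int_0^1\dot G_j\,a_{j,\beta}^{-1/3},\qquad \mathcal I(\beta)=\sum_j\int_0^1\dot G_j\dot G_j'\,a_{j,\beta}^{-4/3}.$$

Where all $a_{j,\beta}$ are positive, $\nabla\Psi=\frac23\psi$ and $\nabla\psi=-\frac13\mathcal I$.

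Let $B$ be a two-sided Brownian motion, and let $\zeta$ be the process $B(s)+s^2$ minus its greatest convex minorant.

**Proposition 2.1.** *The process $\zeta$ is stationary. The constants $\mu=E\zeta(0)$ and $\nu=\int_{\mathbb R}\mathrm{Cov}(\zeta(0),\zeta(s))\,ds$ are finite and strictly positive.*

Set $\kappa_1=2^{1/3}\sigma^{4/3}\mu$ and $\kappa_2=2^{4/3}\sigma^{10/3}\nu$. The deterministic criterion is

$$Q_n(\beta)=n|A_n'(\beta-\beta_0)|^2-3\kappa_1n^{1/3}\Psi(\beta).$$

### 2.2. Asymptotic distribution in the interior

**Theorem 1.** *Assume C1–C3. Let $\beta_n$ minimize $Q_n$ over $T$, and put*

$$H_n=nA_nA_n'+\tfrac13\kappa_1n^{1/3}\mathcal I(\beta_n),\qquad V_n=\sigma^2nA_nA_n'+\kappa_2n^{1/3}\mathcal I(\beta_n).$$

*Suppose that $\beta_n$ is bounded and that, for some $c>0$ and all large $n$, we have $a_{j,\beta_n}\ge c$ for all $j$ and $H_n\ge cn^{1/3}I$. Then*

$$V_n^{-1/2}H_n(\hat\beta_n-\beta_n)\xrightarrow{d}N(0,I).$$

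The matrix $A_n$ may have any rank, and its singular values may vanish at different rates.

**Corollary 1.** *Assume C1–C3.*

(i) *Let $A_n=0$. Suppose that $\Psi$ has a maximizer $\beta_*$ over $T$ at which all $a_{j,\beta_*}$ are positive and $\mathcal I(\beta_*)$ is nonsingular. Then*

$$n^{1/6}(\hat\beta_n-\beta_*)\xrightarrow{d}N\big(0,\ 9\nu\mu^{-2}(2\sigma)^{2/3}\,\mathcal I(\beta_*)^{-1}\big).$$

(ii) *Let $d=1$, let all $\dot h_j$ be positive, and let $A_n>0$ be scalar with $n^{1/3}A_n\to\infty$. Then*

$$\sqrt n\,A_n(\hat\beta_n-\beta_0)-\frac{\kappa_1\psi(\beta_n)}{n^{1/6}A_n}\xrightarrow{d}N(0,\sigma^2),\qquad \psi(\beta_n)\to\psi(\beta_0).$$

**Remark 2.1.** A constant $A_n$ in (ii) gives the known root-$n$ limit. If $\psi(\beta_0)\neq0$, then in the setting of (ii) the interval $\hat\beta_n\pm z_{1-\alpha/2}\,\sigma/(\sqrt nA_n)$ has the nominal limiting coverage if and only if $n^{1/6}A_n\to\infty$. Its coverage tends to zero if $n^{1/6}A_n\to0$.

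### 2.3. Asymptotic distribution on the boundary

Now let $d=1$ and $A_n=0$. Let $\beta_*\in T$ be a point at which some $a_{j,\beta_*}$ vanishes. List the zeros of all the components as pairs $(j_k,w_k)$, and put $b_k=\dot G_{j_k}(w_k)$. A smooth nonnegative function can vanish in two nondegenerate ways. We assume that all the zeros are of the same kind.

**C4.** The functions $h_j$ and $G_j$ belong to $C^4[0,1]$. There is $p\in\{1,2\}$ such that, at every zero,

$$a_{j_k,\beta_*}(u)\sim\alpha_k|u-w_k|^p\quad\text{as }u\to w_k,\qquad\alpha_k>0.$$

If $p=1$, every $w_k$ is $0$ or $1$. If $p=2$, every $w_k$ lies in $(0,1)$.

Under C4 the zeros are finite in number and $\psi(\beta_*)$ is finite. With $c_1=3/2$ and $c_2=12$, define for $t>0$

$$L_k(t)=\Big(\frac{c_pb_kt}{\alpha_k}\Big)^{1/p}\quad(b_k>0),\qquad D(t)=\frac1{12}\sum_{k:\,b_k>0}b_k^2L_k(t)^3 .$$

**Theorem 2.** *Let $d=1$ and $A_n=0$, and assume C1–C4. Suppose that $\psi(\beta_*)>0$ and that some $b_k$ is positive. Let $\tau>0$ be the unique solution of*

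$$\frac{p}{p+3}\,\tau D(\tau)=\kappa_1\psi(\beta_*). \tag{2.2}$$

*Then*

$$n^{1/4}\big(\hat\beta_n-\beta_*-\tau n^{-1/6}\big)\xrightarrow{d}N\big(0,\sigma^2/D(\tau)\big)\qquad\text{if }p=1,$$

$$n^{3/10}\big(\hat\beta_n-\beta_*-\tau n^{-4/15}\big)\xrightarrow{d}N\big(0,\sigma^2/D(\tau)\big)\qquad\text{if }p=2 .$$

*Moreover, $\beta_*=\max T$, and so $P(\hat\beta_n\in T)\to0$.*

The corresponding result at the lower end of $T$ follows on replacing $X$ by $-X$.

**Remark 2.2.** Once $\beta$ passes $\beta_*$, the function $h_{j_k,\beta}$ decreases near each $w_k$ with $b_k>0$, and the isotonic fit pools a long block there. Equation (2.2) balances the resulting lack of fit against the noise fitted elsewhere. The limiting variance is that of an ordinary regression on $X$ within the long blocks. When some $b_k$ is also negative, $T=\{\beta_0\}$. The estimator is then consistent although S4 fails, but its bias dominates its random error.

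## 3. Examples

**Example 1.** Let $J=1$, $h_1(u)=u^2/2$ and $X=W-cW^2/2$ with $c>1$. Then $T=[\beta_0-1/(c-1),\ \beta_0]$. The values of $\psi$ at the lower and upper endpoints are

$$(c-1)^{1/3}\Big(\frac{9c}{10}-\frac32\Big)\qquad\text{and}\qquad\frac{3c}5-\frac32 .$$

For $5/3<c<5/2$, the maximizer of $\Psi$ is interior and Corollary 1(i) applies. For $1<c<5/3$, Theorem 2 applies at the lower endpoint. For $c>5/2$, it applies at the upper endpoint, and with $L=\{72\kappa_1(3c/5-3/2)\}^{1/4}$ it gives

$$n^{1/4}\big(\hat\beta_n-\beta_0-\tfrac23Ln^{-1/6}\big)\xrightarrow{d}N(0,12\sigma^2/L^3).$$

Thus the boundary regime occurs on open sets of parameter values.

**Example 2.** Let $J=1$, $\dot h_1(u)=(u-\frac13)^2(u-\frac23)^2$ and $X=(W-0.6)^2/2$. The signs of $\dot G_1$ at the two zeros differ, so $T=\{\beta_0\}$. By symmetry, $\psi(\beta_0)=0.1\int\dot h_1^{-1/3}>0$. Theorem 2 applies with $p=2$, and $n^{4/15}(\hat\beta_n-\beta_0)$ converges in probability to a positive constant.

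**Example 3.** Consider a weak version of the interaction model of Cheng (2009). Let $W_1,W_2$ be independent, let $\dot h_j>0$, and put

$$X=W_1+W_2+12A_n(W_1-\tfrac12)(W_2-\tfrac12).$$

Here $\psi(\beta_0)=-\sum_j\int\dot h_j^{-1/3}<0$. For $n^{-1/3}\ll A_n\ll n^{-1/6}$, the estimator is consistent, but it falls below $\beta_0$ by a diverging number of standard errors.

## 4. Discussion

Theorem 2 is restricted to a scalar coefficient, zeros of a single kind, and $\psi(\beta_*)\ne0$. We do not treat vector coefficients on the boundary, the transition at $\psi(\beta_*)=0$, or concurvity among the $W_j$ themselves. The results are asymptotic, and we report no simulations. For $p=2$ the bias and the fluctuation differ only by a factor $n^{1/30}$, so the approximation may need very large samples. It would be useful to correct the criterion for the term $\Psi$ and obtain confidence sets that are valid at every strength of identification.

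## Appendix A. Proofs

**Notation.** We write $x_n\lesssim y_n$ if, for some fixed $K$, $|x_n|\le y_n(\log n)^K$ with probability tending to one, uniformly over the functions, intervals or blocks concerned. The empirical measure is $\mathbb P_n$. The Euclidean product in $\mathbb R^n$ is $\langle\cdot,\cdot\rangle$, and functions are identified with their vectors of sample values.

For a continuous function $f$, let $\mathcal Gf$ be $f$ minus its greatest convex minorant. Let $\mathcal G_\ell f(u)$ be the same quantity computed on $[u-\ell,u+\ell]$. Both are convex in $f$, unchanged by adding affine functions, and 2-Lipschitz in the supremum norm.

A *block* of $f$ is a maximal interval on which the minorant is affine. We have $0\le\mathcal G_\ell f(u)\le\mathcal Gf(u)$, and the two gaps agree if the block containing $u$ has length at most $\ell$. On a block $[u_1,u_2]$,

$$f(u_1)+f(u_2)-2f\big(\tfrac{u_1+u_2}2\big)\le0. \tag{A.1}$$

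Let $\Pi_j$ denote isotonic regression on $W_j$. The *diagram* of $y\in\mathbb R^n$ is the linear interpolant of the points $(i/n,\sum_{l\le i}y_{(l)})$, in the order given by $W_j$. Its blocks correspond to the level sets of $\Pi_jy$, and its gap is the diagram of $y-\Pi_jy$ (Barlow et al., 1972).

Fix $j$. The ordered errors $\varepsilon_{(i)}$ are i.i.d. and independent of the design. By Bernstein's inequality, outside an event of probability $O(n^{-10})$, for all $l<i$,

$$\Big|W_{(i)}-W_{(l)}-\frac{i-l}n\Big|\le\frac{C\log n\,\sqrt{i-l}}n,\qquad\Big|\sum_{l<m\le i}\varepsilon_{(m)}\Big|\le C\log n\,\sqrt{i-l}, \tag{A.2}$$

where $W_{(0)}=0$ and $W_{(n+1)}=1$. By Komlós et al. (1976), there is a Brownian motion $B_j$, independent of the design, such that

$$\sup_{0\le u\le1}\Big|\sum_{i\le nu}\varepsilon_{(i)}-\sigma\sqrt nB_j(u)\Big|=O_P(\log n). \tag{A.3}$$

**Three settings.** The lemmas concern a bounded deterministic sequence $\beta$. Write $\gamma=A_n'(\beta-\beta_0)$ and $a=a_{j,\beta}$, and let $\mathcal H$ be a primitive of $h_{j,\beta}$.

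* In the setting $p=0$, we assume $a_{j,\beta}\ge c$ for all $j$ and $|\gamma|\le Cn^{-1/3}$. Put $\lambda=n^{-1/3}$ and $r\equiv1$.
* In the settings $p=1,2$, the assumptions of Theorem 2 hold and $\beta=\beta_*+O(\lambda^p)$, where $\lambda^{p+3}=n^{-2/3}$. Let $r(u)$ be the larger of $\lambda$ and the distance from $u$ to the zeros of $a_{j,\beta_*}$. Put $r\equiv1$ if there are no zeros. Then

$$cr^p-C\lambda^p\le a\le Cr^p,\qquad|\dot a|\le Cr^{p-1}. \tag{A.4}$$

Fix a large constant $M$ and call $\{r\le M\lambda\}$ the *core*. It is empty for $p=0$ and large $n$. Put $\theta(u)=n^{-1/3}r(u)^{-2p/3}$. For $p=1,2$ we have $\theta\le\lambda n^{-1/45}$.

**Lemma A.1.** *Let $\mathcal V$ be the class of functions on $[0,1]$ with supremum norm and total variation at most one. Let $\omega$ be a random variable, jointly distributed with $W$, such that $Ee^{|\omega|/C}\le C$. For $n^{-1/3}\le\rho\le b\le1$ and any $j,k$,*

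$$E\sup\big|n(\mathbb P_n-P)\,\omega f(W_j)e(W_k)\big|\le C'(\log n)^2\,b\sqrt{n\rho},$$

*where the supremum is over $f,e\in\mathcal V$ with $\|f\|_\infty\le b$ and $\|e\|_2\le\rho$.*

**Proof.** Truncation at $(\log n)^2$ reduces the problem to $|\omega|\le1$. For every probability measure $Q$, the $L_2(Q)$ bracketing entropy of $\mathcal V$ at level $\eta$ is at most $C/\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

For $\eta\le\rho$, cover the functions $e$ by $\eta$-brackets $[e^-,e^+]$. Each has an envelope $\bar e$ with $\|\bar e\|_2\le2\rho$. For each bracket, cover the functions $f$ by $\eta$-brackets with respect to the probability measure proportional to $\bar e(W_k)^2dP$. Within a pair of brackets, the product varies by at most $b(e^+-e^-)+\bar e(f^+-f^-)$, which has norm at most $3b\eta$.

The products therefore have $L_2$ radius at most $\delta=b\rho$, bound $b$, and bracketing integral at most $\mathcal J=Cb\sqrt\rho$. Lemma 3.4.2 of the same book bounds the expectation by $C\sqrt n\,\mathcal J\{1+\mathcal Jb/(\delta^2\sqrt n)\}$. The term in braces is bounded because $\rho\ge n^{-1/3}$. □

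We apply this lemma after dividing the functions by powers of $\log n$. By Markov's inequality, the corresponding $\lesssim$ bound holds simultaneously over dyadic values of $\rho$.

The next lemma supplies the supremum bound that we need. Ren (2026, Remark 2.4) notes a gap in earlier arguments for such a bound, and we do not rely on them.

**Lemma A.2.** *In each setting, with probability tending to one, $\mathrm{RSS}(\beta)$ is attained by functions $f_j$ such that $e_j=f_j-h_{j,\beta}$ satisfies $\|e_j\|_2\lesssim n^{-1/3}$, and has supremum norm and total variation $\lesssim1$.*

**Proof.** First minimize under the additional constraints $\max f_j-\min f_j\le K_n=(\log n)^2$. Take each $f_j$ to be a step function whose range consists of its sample values. The residual vector is

$$\hat\varepsilon=\varepsilon-\xi'\gamma-\sum_je_j,$$

and it has sample mean zero. Shift constants between the components so that $\mathbb P_ne_j=0$ for $j\ge2$. Then $\|e_j\|_\infty\le K_n+C$ and $Pe_j\lesssim n^{-1/2}$ for all $j$.

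By C1, the quadratic form $\mathrm{Var}\sum_je_j(W_j)$ on centered tuples is given by an injective nonnegative operator. That operator is the identity plus a Hilbert–Schmidt operator. Hence the form is at least $c\sum_j\mathrm{Var}\,e_j$.

Compare the minimizer with the running maxima of the $h_{j,\beta}$. For $p=0$ these equal $h_{j,\beta}$. For $p=1,2$, by (A.4), they differ from $h_{j,\beta}$ by $O(\lambda^{p+1})$ on a set of length $O(\lambda)$, so by $O(n^{-1/3})$ in $L_2$. Thus

$$\mathbb P_n\Big(\sum_je_j\Big)^2\le2\,\mathbb P_n(\varepsilon-\xi'\gamma)\sum_je_j+O_P(n^{-2/3}).$$

With $\rho=n^{-1/3}\vee\max_j\|e_j\|_2$, Lemma A.1 gives $\rho^2\lesssim\sqrt{\rho/n}+n^{-2/3}$. Therefore $\rho\lesssim n^{-1/3}$.

It remains to show that the added constraints are inactive. Monotonicity and the $L_2$ bound give $|e_k|\le C$ on $[n^{-1/2},1-n^{-1/2}]$. Fix $j\ne k$ and condition on all the $W_{ij}$. The events that $W_{ik}$ falls outside this interval are independent, each with probability $O(n^{-1/2})$. Dominate them by i.i.d. Bernoulli variables and use the maximal inequality for running averages. With probability tending to one, simultaneously for all $m$, they occur for at most a fraction $1/(8J)$ of the $m$ observations with largest $W_j$.

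Lowering $f_j$ slightly on its top level set is feasible. So $\max f_j$ is at most the average over that set of

$$y_j=h_{j,\beta}+\varepsilon-\xi'\gamma-\sum_{k\ne j}e_k. \tag{A.5}$$

This average is at most $O_P(\log n)+(K_n+C)/8\le K_n/4$. Likewise, $\min f_j\ge-K_n/4$. The constraints are therefore inactive, and by convexity the minimizer is global. □

**Lemma A.3.** *Let $f=n\mathcal H+Z$ be continuous on $[0,1]$. Suppose that the second difference of $Z$, as in (A.1), over any interval of length $L$ is $\lesssim\sqrt{nL}+n^{1/3}+n^{2/3}L^2$. Then every block of $f$ either lies in the core or has length $\lesssim\theta(u)$ for each $u$ in it. The block lengths satisfy*

$$\max L\lesssim\lambda,\qquad\sum L^{5/2}\lesssim n^{-1/2}\lambda^{-p},\qquad\sum L^3\lesssim n^{-2/3}\lambda^{-p}. \tag{A.6}$$

*If the increments of $Z$ are also $\lesssim\sqrt{nL}+n^{1/3}$, then $\mathcal Gf\lesssim\sqrt n$ everywhere, and $\mathcal Gf\lesssim n^{1/3}r^{-p/3}$ outside the core.*

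**Proof.** Let $[u_1,u_2]$ be a block not contained in the core, and let $\bar r$ be the maximum of $r$ on it. The second difference of $\mathcal H$ is $\int a(u)\min(u-u_1,u_2-u)\,du$. We claim that it is at least $cL^2\bar r^p$.

This is clear for $p=0$. For $p=1,2$, we have $r\ge c\bar r$ on a fixed fraction of the middle half of the block. Indeed, if $L\le\bar r/2$, this follows because $r$ is 1-Lipschitz. Otherwise it follows because there are finitely many zeros. The claim now follows from (A.4) for large $M$.

Since $\bar r^p$ exceeds $n^{-1/3}$ by a power of $n$, (A.1) gives $nL^2\bar r^p\lesssim\sqrt{nL}+n^{1/3}$. Hence $L\lesssim n^{-1/3}\bar r^{-2p/3}$.

Blocks not contained in the core contribute $\lesssim\int\theta^{3/2}$ and $\lesssim\int\theta^2$ to the two sums in (A.6). The core contributes $O(\lambda^{5/2})$ and $O(\lambda^3)$. These quantities obey the stated bounds.

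Finally, on any block the gap is $\lesssim nL^2\bar r^p+\sqrt{nL}+n^{1/3}$. Since $n\lambda^{p+2}\le\sqrt n$, this gives the last assertions. □

The function $\mathrm{RSS}$ is the squared distance from an affine function of $\beta$ to a polyhedral cone. It is convex and differentiable, and

$$U_n(\beta):=\tfrac12\nabla\mathrm{RSS}(\beta)=-\sum_iX_i\hat\varepsilon_i .$$

**Lemma A.4.** *Put $R_j=\mathcal G(n\mathcal H+\sigma\sqrt nB_j)$ on $[0,1]$. In each setting,*

$$U_n(\beta)=nA_n\gamma-A_n\sum_i\xi_i\varepsilon_i+\sum_j\int_0^1\dot G_jR_j+A_n\rho_{1n}+\rho_{2n},$$

*where $\rho_{1n}\lesssim n^{1/3}$ and $\rho_{2n}\lesssim\lambda^{-p}$.*

**Proof.** Lemmas A.1 and A.2 give

$$\sum_i\xi_i\hat\varepsilon_i-\sum_i\xi_i\varepsilon_i+n\gamma\lesssim n^{1/3}.$$

Optimality in the $j$th component gives $\hat\varepsilon=y_j-\Pi_jy_j$, with $y_j$ as in (A.5). By (2.1), it remains to approximate $S_j(y_j)$, where

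$$S_j(y)=-\langle G_j,y-\Pi_jy\rangle .$$

*Step 1: block lengths.* Define $y_j^0$, in the order given by $W_j$, by

$$y^0_{j,(i)}=n\int_{(i-1)/n}^{i/n}h_{j,\beta}+\varepsilon_{(i)}.$$

Put $m_k(u)=\int e_k(v)c_{jk}(u,v)\,dv$. Its supremum norm and Lipschitz constant are $\lesssim n^{-1/3}$. We have

$$y_j-y_j^0=\Delta-\xi'\gamma-\sum_{k\neq j}m_k(W_j)-\sum_{k\ne j}\{e_k(W_k)-m_k(W_j)\}, \tag{A.7}$$

where $\Delta_{(i)}=h_{j,\beta}(W_{(i)})-n\int_{(i-1)/n}^{i/n}h_{j,\beta}$.

By (A.2) and C2, $\Delta\lesssim n^{-1/2}$, and its oscillation over $nL$ consecutive indices is $\lesssim\sqrt{L/n}$. By Lemma A.1, the second and fourth terms of (A.7) have all interval sums $\lesssim n^{1/3}$. By (A.2), the diagram of the third term has second differences $\lesssim n^{2/3}L^2+n^{1/3}$. Thus (A.6) holds uniformly along the segment from $y_j^0$ to $y_j$.

*Step 2: removing the other components.* The segment splits into finitely many pieces on each of which $\Pi_j$ averages over a fixed partition. Hence

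$$S_j(y_j)-S_j(y_j^0)=-\int_0^1\langle q_s,y_j-y_j^0\rangle\,ds,$$

where $q_s$ is $G_j$ minus its block means at position $s$ on the segment.

Extend the blocks to a partition of $[0,1]$ with endpoints at observations. Then $q_s$ is a function of $W_j$ with bounded total variation, since in each coordinate a block mean is a value of $G_j$ on that block. On a block of $nL$ observations, $q_s$ is $\lesssim L$ and sums to zero.

The products of $q_s$ with the four terms of (A.7) are therefore bounded, in the sense of $\lesssim$, by

$$\sqrt n\sum L^{5/2},\qquad 1,\qquad n^{2/3}\sum L^3,\qquad n^{1/3}\lambda .$$

The second bound uses Lemma A.1, and that term is present only for $p=0$. The fourth uses Lemma A.1 with $b=\lambda$ and $\rho=n^{-1/3}$, together with $Pq(e_k-m_k)=0$ for every function $q$ of $W_j$. By (A.6), all four bounds are $\lesssim\lambda^{-p}$.

*Step 3: passing to Brownian motion.* Let $R^0$ be the gap of the diagram of $y_j^0$. It is independent of the design, and $R^0\lesssim\sqrt n$ by Lemma A.3. Summation by parts gives

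$$S_j(y_j^0)=\sum_{i<n}R^0(i/n)\{G_j(W_{(i+1)})-G_j(W_{(i)})\}.$$

Replace each increment by $\dot G_j(i/n)(W_{(i+1)}-W_{(i)})$, with error $\lesssim n^{-3/2}$ per increment. A linear combination of uniform spacings with coefficients $c_i$ has mean $\sum c_i/(n+1)$ and variance at most $n^{-2}\sum c_i^2$. Consequently,

$$S_j(y^0_j)-\int\dot G_jR^0\lesssim1 .$$

Finally, $R^0-R_j\lesssim1$ by (A.3). □

**Proof of Proposition 2.1.** Put $\zeta_L=\mathcal G_L(B+s^2)$. Invariance under affine functions shows that $\zeta$ and $\zeta_L$ are stationary. It also shows that $\zeta_L(s)$ and $\zeta_L(s')$ are independent when $|s-s'|\ge2L$.

If the block containing zero has length $\Lambda$, then (A.1) gives $\Lambda^2\le8\sup_{|s|\le\Lambda}|B(s)|$. Thus $P(\Lambda>L)\le Ce^{-cL^3}$. Also $\zeta(0)\le2\sup_{|s|\le\Lambda}|B(s)|$. Hence $\zeta(0)$ has all moments, and

$$E|\zeta(0)-\zeta_L(0)|^2\le Ce^{-cL^3}. \tag{A.8}$$

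It follows that the covariances of $\zeta$ and $\zeta_L$ are bounded by $Ce^{-c|s|^3}$, uniformly in $L$. So $\nu$ is finite, and it is the limit of the corresponding integrals for $\zeta_L$. Clearly $\mu>0$.

To see that $\nu>0$, let $F=\int_0^N\zeta_N$ for an integer $N\to\infty$. Then $EF/N\to\mu$ and $\mathrm{Var}\,F/N\to\nu$. Write $B$ as its linear interpolant on the grid $\mathbb Z/k$ plus an independent bridge process $B^\circ$. Given $B^\circ$, the variable $F$ is a convex Lipschitz function of $3Nk$ standardized increments $Z_i$. Gaussian integration by parts and convexity give

$$\mathrm{Cov}\Big(F,\sum Z_i^2\Big)=E\sum Z_i\partial_iF\ge EF-E\big(F|_{Z=0}\big).$$

At $Z=0$, the gap at $u$ is at most $|B^\circ(u)|+\sup_s\{|B^\circ(s)|-(s-u)^2\}$. For a sufficiently large fixed $k$, this has mean at most $\mu/2$ for every $u$. The Cauchy–Schwarz inequality now gives $\nu\ge\mu^2/(24k)$. □

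**Lemma A.5.** *Let $E_j=\{r\ge2M\lambda\}$ and $\ell(u)=\theta(u)(\log n)^K$ with $K$ large. Put*

$$\Gamma(u)=\mathcal G_{\ell(u)}\big(\tfrac12na(u)(\cdot)^2+\sigma\sqrt nB_j\big)(u),\qquad T_j=\int_{E_j}\dot G_j(\Gamma-E\Gamma).$$

*Then*

$$\int_{E_j}\dot G_jR_j-\kappa_1n^{1/3}\int_{E_j}\dot G_ja^{-1/3}-T_j\lesssim\lambda^{-p},\qquad E|T_j|^2\lesssim n^{1/3}\int_{E_j}r^{-4p/3}.$$

**Proof.** On $E_j$ we have $a\asymp r^p$ and $\ell=o(r)$. If the window around $u$ lies in $[0,1]$, Lemma A.3 allows us to compute $R_j(u)$ within that window. Taylor's formula then gives

$$|R_j(u)-\Gamma(u)|\le Cn\ell^3r^{p-1}\lesssim r^{-p-1}.$$

The integral of this bound over $E_j$ is $\lesssim\lambda^{-p}$.

The remaining points of $E_j$ lie within distance $\lesssim n^{-1/3}$ of an endpoint where $r\asymp1$. There $R_j\lesssim n^{1/3}$, so these points contribute $\lesssim1$.

For a constant $a$, Brownian scaling gives the identity in law

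$$\mathcal G_\ell\big(\tfrac12na(\cdot)^2+\sigma\sqrt nB_j\big)\overset d=(2n\sigma^4/a)^{1/3}\,\zeta_{\ell/\vartheta}(\cdot/\vartheta),\qquad\vartheta=(2\sigma/a)^{2/3}n^{-1/3}. \tag{A.9}$$

By (A.8), $E\Gamma=\kappa_1(n/a)^{1/3}+O(n^{-10})$. Moreover, each $L_m$ norm of $\Gamma$ is $O((n/a)^{1/3})$, which also disposes of its integral near the endpoints. Values of $\Gamma$ with disjoint windows are independent. Hence $E|T_j|^2\le C\int_{E_j}(n/a)^{2/3}\ell$, as required. □

**Proof of Theorem 1.** Passing to subsequences, assume that $\beta_n\to\beta_\infty$. The inequality $Q_n(\beta_n)\le Q_n(\beta_0)$ gives $|A_n'(\beta_n-\beta_0)|=O(n^{-1/3})$. Also,

$$\|H_n^{-1/2}\|=O(n^{-1/6}),\qquad\|H_n^{-1/2}A_n\|\le n^{-1/2}.$$

So, for fixed $z$, the sequence $\beta=\beta_n+H_n^{-1/2}z$ is in the setting $p=0$. Here $E_j=[0,1]$ and $\ell$ is constant.

*Step 1: linearization.* Changing $a$ by $\delta$ changes $\Gamma$ by at most $n\ell^2|\delta|$. By independence across windows, $T_j(\beta)-T_j(\beta_n)$ has variance $\lesssim\ell\,n^{1/3}\lesssim1$. From now on write $T_j=T_j(\beta_n)$.

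The deterministic part of $U_n$ in Lemmas A.4 and A.5 is $\frac12\nabla Q_n$. It vanishes at $\beta_n$ and has derivative $H_n$ there. Therefore

$$H_n^{-1/2}U_n(\beta_n+H_n^{-1/2}z)=z+Z_n+o_P(1),\qquad Z_n=H_n^{-1/2}\Big(\sum_jT_j-A_n\sum_i\xi_i\varepsilon_i\Big).$$

By Lemma A.5, $Z_n=O_P(1)$. Directional derivatives of a convex function are monotone, so upper and lower Riemann sums give

$$\tfrac12\{\mathrm{RSS}(\beta_n+H_n^{-1/2}z)-\mathrm{RSS}(\beta_n)\}=\tfrac12|z|^2+Z_n'z+o_P(1).$$

When random convex functions have such an expansion for each $z$, their minimizers equal $-Z_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). Thus

$$H_n^{1/2}(\hat\beta_n-\beta_n)=-Z_n+o_P(1). \tag{A.10}$$

*Step 2: marginal limits.* In the double integral for $\mathrm{Var}\,T_j$, only pairs with $|u-u'|\le2\ell$ contribute. Replacing $a(u')$ and $\dot G_j(u')$ by their values at $u$ changes the integral by $\lesssim1$. The same is true if we extend the range of $u'$ beyond $[0,1]$. By (A.9),

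$$n^{-1/3}\mathrm{Var}\,T_j\to\kappa_2\int\dot G_j\dot G_j'a_{j,\beta_\infty}^{-4/3}.$$

Splitting $[0,1]$ into intervals of length $\ell$ writes $T_j$ as a sum of at most $n^{1/3}$ centered 3-dependent terms, each with fourth moment $\lesssim1$. Lyapunov's theorem for such arrays shows that $n^{-1/6}T_j$ is asymptotically normal. This also holds conditionally on the design, of which $B_j$ is independent.

Conditionally on the design, Lindeberg's theorem gives the limit $N(0,\sigma^2I)$ for $n^{-1/2}\sum\xi_i\varepsilon_i$, in probability.

*Step 3: asymptotic independence.* By C3, we can write $\varepsilon_i=\phi(N_i)$ with $N_i$ standard normal and $|\dot\phi(x)|\le C(1+|x|)$. Let $F_0$ be a fixed linear combination of the coordinates of $n^{-1/2}\sum\xi_i\varepsilon_i$. For $j\geq1$, let $F_j$ be a fixed linear combination of the coordinates of $n^{-1/6}S_j(y_j^0)$. Up to deterministic centering and $o_P(1)$, the latter is a linear combination of $n^{-1/6}T_j$.

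Put $N^s=sN+\sqrt{1-s^2}\tilde N$, where $\tilde N$ is an independent copy of $N$. For functions $f,g$ in the Gaussian Sobolev space,

$$\mathrm{Cov}(f(N),g(N))=\int_0^1E\,\nabla f(N)'\nabla g(N^s)\,ds$$

(Houdré et al., 1998). Apply this identity conditionally on the design, and successively to complex exponentials of the $F_j$. The mean distance between the conditional joint characteristic function and the product of its marginals is at most

$$\sum_{j<k}\int_0^1E\big|\nabla F_j(N)'\nabla F_k(N^s)\big|\,ds. \tag{A.11}$$

Let $\omega_i=\dot\phi(N_i)\dot\phi(N_i^s)$. These variables are independent of the design and satisfy the moment condition of Lemma A.1 uniformly in $s$. For $1\le j<k$, the product in (A.11) is

$$n^{-1/3}\sum_i\omega_i\,q(W_{ij})\,\tilde q(W_{ik}),$$

where $q$ and $\tilde q$ are block-centered functions as in Lemma A.4. On the event (A.2), for both error vectors, these functions have bounded variation and supremum norm at most $n^{-1/3}(\log n)^K$. The complementary event contributes negligibly to the expectation.

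Lemma A.1 bounds the expected supremum of $|n(\mathbb P_n-P)\omega q\tilde q|$ by a power of $\log n$. For the population term, put $m(u)=\int\tilde q(v)c_{jk}(u,v)\,dv$. Then

$$nP\omega q\tilde q=E\omega\,\{\langle q,m\rangle-n(\mathbb P_n-P)qm\}.$$

Both terms in braces have mean absolute value bounded by a power of $\log n$, the first by (A.6) and the second by Lemma A.1.

For $j=0$, the product in (A.11) is a linear combination of $n^{-2/3}\sum\omega_i\xi_i\tilde q(W_{ik})$. By Lemma A.1, its mean absolute value is $\lesssim n^{-1/3}$. Hence (A.11) tends to zero, and the limits in Step 2 are independent.

The matrices $\sqrt nH_n^{-1/2}A_n$, $n^{1/6}H_n^{-1/2}$ and $V_n^{-1/2}H_n^{1/2}$ are bounded. Along any subsequence on which they converge, $V_n^{-1/2}H_n^{1/2}Z_n\to N(0,I)$ in distribution. Together with (A.10), this proves the theorem. □

**Proof of Corollary 1.** In (i), take $\beta_n=\beta_*$ and note that $9\kappa_2/\kappa_1^2=9\nu\mu^{-2}(2\sigma)^{2/3}$.

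In (ii), the bound $\Psi(\beta)\le C(1+|\beta-\beta_0|)^{2/3}$ shows that $\beta_n$ exists and tends to $\beta_0$. The first-order condition is $nA_n^2(\beta_n-\beta_0)=\kappa_1n^{1/3}\psi(\beta_n)$. Since $H_n\sim nA_n^2$ and $V_n\sim\sigma^2nA_n^2$, Theorem 1 gives the claim. □

**Proof of Theorem 2.** Put $s_n=(n\lambda^3)^{1/2}$ and $\eta=s_nn^{-1/3}$. The relevant orders are as follows.

| $p$ | $\lambda$ | $s_n$ | $\eta$ | $\lambda^{-p}$ | $n^{1/3}\lambda^{1-p/3}$ | $n^{1/6}\lambda^{1/2-2p/3}$ |
|---|---|---|---|---|---|---|
| 1 | $n^{-1/6}$ | $n^{1/4}$ | $n^{-1/12}$ | $n^{1/6}$ | $n^{2/9}$ | $n^{7/36}$ |
| 2 | $n^{-2/15}$ | $n^{3/10}$ | $n^{-1/30}$ | $n^{4/15}$ | $n^{13/45}$ | $n^{5/18}$ |

Each of the last three columns is smaller than $s_n$ by a power of $n$. Also $\lambda=o(\eta)$. Fix $z$ and take

$$\beta=\beta_*+\tau\lambda^p+z/s_n=\beta_*+\lambda^p(\tau+\eta z).$$

By Lemma A.4, $U_n(\beta)=\sum_j\int\dot G_jR_j+o_P(s_n)$.

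*Step 1: away from the zeros.* Lemma A.5 gives $T_j\lesssim n^{1/6}\lambda^{1/2-2p/3}$. On $E_j$,

$$|a_{j,\beta}^{-1/3}-a_{j,\beta_*}^{-1/3}|\le C\lambda^pr^{-4p/3}.$$

The integral of this bound over $E_j$ is $O(\lambda^{1-p/3})$. So is the integral of $a_{j,\beta_*}^{-1/3}$ over the complement of $E_j$. Hence

$$\sum_j\int_{E_j}\dot G_jR_j=-\kappa_1n^{1/3}\psi(\beta_*)+o_P(s_n). \tag{A.12}$$

*Step 2: near a zero.* Fix $k$, and drop it from the notation. Write $u=w+\lambda x$, reflecting the coordinate if $w=1$. For $p=1$, only $x\ge0$ occurs. By Lemma A.3, with probability tending to one, the gap on $|x|\le2M$ can be computed within $|x|\le3M$.

On that interval, up to an affine function,

$$\frac{n\mathcal H(u)+\sigma\sqrt nB_j(u)}{n\lambda^{p+2}}=\Phi(x)+\eta\chi(x)+O(\lambda),$$

where $\tilde B$ is a standard Brownian motion and

$$\Phi(x)=\frac{\alpha|x|^{p+2}}{(p+1)(p+2)}-\frac{b\tau x^2}2,\qquad\chi(x)=\sigma\tilde B(x)-\frac{bzx^2}2 .$$

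Since $n\lambda^{p+3}=n^{1/3}$, this zero contributes

$$n^{1/3}b\int_{|x|\le2M}\mathcal G(\Phi+\eta\chi)\,dx+o_P(s_n). \tag{A.13}$$

If $b\le0$, then $\Phi$ is strictly convex. If $b>0$, its minorant has exactly one block $\mathcal K$, of length $L=L_k(\tau)$. We take $M$ large enough to contain it. For $p=1$,

$$\mathcal K=[0,L],\qquad\mathcal G\Phi=\tfrac\alpha6\,x(L-x)^2\ \text{ on }\mathcal K.$$

For $p=2$,

$$\mathcal K=[-L/2,L/2],\qquad\mathcal G\Phi=\tfrac\alpha{12}(L^2/4-x^2)^2\ \text{ on }\mathcal K.$$

The respective areas are $\alpha L^4/72$ and $\alpha L^5/360$. In both cases,

$$\int\mathcal G\Phi=\frac p{p+3}\,\frac{\tau bL^3}{12}. \tag{A.14}$$

The minorant of $\Phi+\eta\chi$ at $x$ is the minimum of $\int(\Phi+\eta\chi)\,d\pi$ over probability measures $\pi$ with mean $x$ on the compact interval. At $\eta=0$ the minimizer $\pi_x$ is unique. It is supported on the endpoints of $\mathcal K$ if $x\in\mathcal K$, and it is the point mass at $x$ otherwise.

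By weak compactness, the right derivative of this minimum at $\eta=0$ is $\int\chi\,d\pi_x$. The difference quotients are bounded by $\|\chi\|_\infty$, and the law of $\chi$ does not depend on $n$. Dominated convergence therefore gives

$$\int\mathcal G(\Phi+\eta\chi)=\int\mathcal G\Phi+\eta\int_{\mathcal K}(\chi-\bar\chi)+o_P(\eta), \tag{A.15}$$

where $\bar\chi$ is the chord of $\chi$ over $\mathcal K$. Both integrals on the right vanish if $b\le0$. For $b>0$, the quadratic part of $\chi$ contributes $bzL^3/12$ to the second integral.

*Step 3: the Gaussian term.* Let $I_k$ be the interval in the variable $u$ that corresponds to $\mathcal K$, and let $u_k$ be its midpoint. By (A.3) and summation by parts, the Brownian part of (A.15) contributes to (A.13) the amount

$$-b_k\sum_{i/n\in I_k}(i/n-u_k)\,\varepsilon_{(i)}+o_P(s_n),$$

with the errors ordered by $W_{j_k}$. The coefficients are $O(\lambda)$, and their sum of squares is $\{1+o(1)\}s_n^2b_k^2L_k^3/12$.

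Different zeros of the same component use disjoint observations. Zeros of different components share $O_P(n\lambda^2)$ observations, by C1. Thus the cross products of the coefficient vectors are $O_P(n\lambda^4)=o_P(s_n^2)$. By Lindeberg's theorem given the design, the sum of these terms over $k$, divided by $s_n$, converges in law to $N(0,\sigma^2D(\tau))$.

*Step 4: conclusion.* Add (A.12) and the contributions (A.13). By (A.14) and (2.2), the terms of order $n^{1/3}$ cancel. We obtain

$$s_n^{-1}U_n(\beta_*+\tau\lambda^p+z/s_n)\xrightarrow{d}N\big(zD(\tau),\ \sigma^2D(\tau)\big).$$

The function $U_n$ is nondecreasing and vanishes at $\hat\beta_n$. Hence

$$P(U_n(\beta)>0)\le P(\hat\beta_n<\beta)\le P(U_n(\beta)\ge0).$$

It follows that $s_n(\hat\beta_n-\beta_*-\tau\lambda^p)$ converges in law to $N(0,\sigma^2/D(\tau))$.

Finally, if $b_k>0$, then $a_{j_k,\beta}(w_k)<0$ for every $\beta>\beta_*$. So $\beta_*=\max T$. Since $1/s_n=o(\lambda^p)$, we conclude that $P(\hat\beta_n\in T)\to0$. □
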